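# On Minibatch SVGD: Collapse onto a Sphere for Gaussian Targets and Wide Kernels

Claude

*Autonomous unpublished manuscript*

## 1 Setup

$$F=\frac1N\sum_{i=1}^N f_i,\qquad f_i(x)=\tfrac12x^\top\Lambda x-b_i\cdot x,\qquad \sum_i b_i=0,\qquad \pi\propto e^{-F}\ \text{ on }\mathbb R^d,\ d\ge2$$

$$\sigma_n\propto\exp\Big(-\frac1{n_0}\sum_{i\in I_n}f_i\Big),\qquad \#I_n=n_0<N,\qquad a_n=\frac1{n_0}\sum_{i\in I_n}b_i,\qquad \Sigma=\mathbf E\,a_na_n^\top$$

$$k(x,y)=\kappa\Big(\frac{|x-y|^2}{2\ell^2}\Big),\qquad R^2=\operatorname{tr}\Lambda^{-1}$$

Sections 3 and 4 use four assumptions.

**(A1)** $\Lambda$ and $\Sigma$ are positive definite and commute. We choose coordinates in which both are diagonal, with entries $\lambda_j$ and $\Sigma_j$. This covers an isotropic target with any nondegenerate noise, and any $\Lambda$ with $\Sigma$ proportional to $\mathrm{Id}$ or to $\Lambda$.

**(A2)** $k$ is positive definite, $\kappa$ has three bounded derivatives, and $\kappa(0)=1=-\kappa'(0)$. The Gaussian and inverse multiquadric kernels qualify.

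**(A3)** The initial law $\mu_0$ has a bounded density, sub-Gaussian tails and covariance $\Lambda^{-1}$. It is invariant under a change of sign in any coordinate. The main example is $\mu_0=\pi$.

**(A4)** The batches are independent and uniform, or come from a fresh random permutation in each epoch (then $n_0$ divides $N$). The step size is constant, with $0<\gamma\le1/\max_j\lambda_j$.

## 2 Minibatch

In the population limit, SVGD with one batch shared by all particles is

$$\mu_{n+1}=(\mathrm{Id}-\gamma h_n)_\#\mu_n,\qquad h_n=S_{\mu_n}\nabla\log\frac{\mu_n}{\sigma_n}=\int\big[k(\cdot,y)(\Lambda y-a_n)-\nabla_yk(\cdot,y)\big]\,d\mu_n(y).\tag{1}$$

SGD on the same batches is $\xi_{n+1}=\xi_n-\gamma(\Lambda\xi_n-a_n)$, with $\xi_0=0$.

Sun ("On Nonconvex SVGD", 2021) starts from (1) and replaces $h_n$ by the PAGE estimator of Li, Bao, Zhang and Richtárik (ICML 2021). We ask **which distribution SVGD produces when the variance reduction is left out.**

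Take $\mu_0=\pi$. PAGE, initialized with the full batch, never moves. For (1), the analogy with SGD suggests a copy of $\pi$ whose centre fluctuates in a small ball. We show that the shape changes as well. Under (A1)–(A4), as $\ell\to\infty$, the centred law at step $t\ell^4$ follows a deterministic flow. As $t\to\infty$, this flow converges to an explicit law on the **round sphere of radius $R$**, even when $\pi$ is anisotropic. A smaller step, a larger proper batch or reshuffling does not prevent this.

The reason is that the batch error enters (1) multiplied by $\int k(\cdot,y)\,d\mu_n(y)$. To leading order, the noise felt by a particle at offset $y$ from the mean is then proportional to $|y|^2-R^2$. This multiplicative noise drives $|y|^2-R^2$ to zero.

The limits are taken in the stated order, and we do not prove collapse as $n\to\infty$ at fixed $\ell$. For fixed $\ell$, Section 5 treats the isotropic problem with the Gaussian kernel. It finds an exactly invariant sphere and locates, up to constants, the threshold for its linear stability in the normal direction.

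*Earlier work.* Subsampling was proposed together with SVGD by Liu and Wang (NeurIPS 2016). With full batches and small steps, KL decreases; see Salim, Sun and Richtárik (arXiv:2106.03076) and Liu, Ghosh, Lu and Nowicki (arXiv:2612.41400). Gorham, Raj and Mackey (arXiv:2007.02857) give each particle its own batch, and show that the noise then vanishes in the population limit at each fixed step. Das and Nagaraj (arXiv:2305.17558) share a batch of particles and bound the time-averaged Stein discrepancy. The variance collapse of Zhuo et al. (arXiv:1711.04425) and Ba et al. (ICLR 2022) comes from having too few particles. Here there are infinitely many, and the covariance stays correct.

Several ideas below come from elsewhere. Slow drifts induced by noise were studied by Katzenberger (Ann. Probab., 1991) and, for SGD, by Li, Wang and Arora (ICLR 2022). Chen, Kunin, Yamamura and Ganguli (NeurIPS 2023) study the attraction of SGD to invariant sets where the transverse noise vanishes. Gong, Zheng, Toenjes and Pikovsky (arXiv:1812.05883) traced the clustering of repulsive oscillators under common noise to time discretization. Our changes of variables follow the classical method of averaging.

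## 3 Main Proof

Label each particle by its initial position $Y_0\sim\mu_0$. We write $\langle\cdot\rangle$ for the average over labels, $\mathbf E$ for expectation over batches, and $\Delta$ for the increment from step $n$ to step $n+1$. Constants $K$ may change from line to line and never depend on $n$ or $\ell$.

**Lemma 1** *There is a diagonal matrix $M$, with entries $M_j\ge\gamma^2\Sigma_j/4$, such that almost surely*

$$\sum_{i<n}\xi_{i+1}(\Delta\xi_i)^\top=nM+O\big(\sqrt{n\log n}\big).$$

*For independent batches, $M_j=\gamma^2\Sigma_j/(2-\gamma\lambda_j)$.*

**Proof 1** The sequence $\xi_n=\gamma\sum_{i<n}(\mathrm{Id}-\gamma\Lambda)^{n-1-i}a_i$ is bounded and forgets its past geometrically. Epochs are independent and identically distributed, where an epoch is one step if the batches are independent. Changing one epoch changes the sum by $O(1)$. By McDiarmid's inequality and Borel–Cantelli, the sum is almost surely within $O(\sqrt{n\log n})$ of its expectation.

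The expected contribution of an epoch converges geometrically, so the expectation is $nM+O(1)$ for some matrix $M$. It is diagonal because every $\mathbf E\,a_ia_{i'}^\top$ is diagonal.

In each coordinate, $\xi_{i+1}\Delta\xi_i=\frac12\Delta(\xi_i^2)+\frac12(\Delta\xi_i)^2$. So $2M_j$ is the long-run mean of $\mathbf E(\Delta\xi_{i,j})^2$. Also,

$$\gamma(a_{i+1}-a_i)=\Delta\xi_{i+1}-(\mathrm{Id}-\gamma\Lambda)\Delta\xi_i.$$

Consecutive batches have nonpositive covariance, so squaring and averaging gives $2\gamma^2\Sigma_j\le8M_j$. For independent batches, $M_j$ is $\gamma\lambda_j$ times the stationary variance $\gamma\Sigma_j/(\lambda_j(2-\gamma\lambda_j))$. ∎

The limiting flow starts from $\bar Y(0)=Y_0$ and is

$$\frac{d}{dt}\bar Y_j=-M_j(\bar V-c_j)\bar Y_j,\qquad \bar V=\tfrac12(|\bar Y|^2-R^2),\qquad c_j=\lambda_j\langle\bar V\bar Y_j^2\rangle.\tag{2}$$

Its cubic part is $-\frac12|y|^2My$. This is dissipative for the norm $|y|_M^2=y^\top M^{-1}y$, because

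$$(y-y')\cdot(|y|^2y-|y'|^2y')\ge\tfrac12(|y|^2+|y'|^2)\,|y-y'|^2.\tag{3}$$

**Lemma 2** *Equation (2) has a unique global solution with continuous $c$, and $|\bar Y(t)|\le e^{Kt}|Y_0|$. The law $\nu_t$ of $\bar Y(t)$ is invariant under sign changes and has covariance $\Lambda^{-1}$.*

**Proof 2** First regard $c$ as a given bounded continuous control. The growth bound follows from $\bar V\ge-R^2/2$. By (3), the solutions for two controls differ by at most $Kt|Y_0|\sup|c-c'|$ when $t\le1$. Hence $c\mapsto(\lambda_j\langle\bar V\bar Y_j^2\rangle)_j$ is a contraction for short times. This gives local existence and uniqueness.

The vector field commutes with sign changes, and

$$\frac d{dt}\big(\lambda_j\langle\bar Y_j^2\rangle-1\big)=2M_jc_j\big(\lambda_j\langle\bar Y_j^2\rangle-1\big).$$

So the covariance is preserved and $\langle\bar V\rangle=0$. It follows that

$$\frac d{dt}\langle\bar V^2\rangle=-2\sum_jM_j\big\langle(\bar V-c_j)^2\bar Y_j^2\big\rangle\le0.$$

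Thus $\langle|\bar Y|^4\rangle$ and $c$ stay bounded. All moments are then bounded on finite time intervals, and the solution is global. ∎

**Theorem 1** *Assume (A1)–(A4), and use the same batches for every $\ell$. Almost surely, for every $T>0$ there is $K$ such that, for all sufficiently large $\ell$,*

$$\max_{n\le T\ell^4}W_2\big(\mu_n,\ \delta_{\xi_n}*\nu_{n/\ell^4}\big)\le\frac{(\log\ell)^K}{\ell^2}.$$

**Proof 3** Fix $T$ and a batch sequence satisfying Lemma 1. Put $\epsilon=\ell^{-2}$ and $w=1+|Y_0|$. Write the position of a particle as $m_n+Y_n$, where $m_n$ is the mean of $\mu_n$. Call a label *inner* if $w\le\log\ell$.

Choose $K_0>1+\sup_n|\xi_n|+e^{KT}$, with $K$ from Lemma 2. We prove by induction on $n\le T\ell^4$ that

$$|m_n|\le K_0,\qquad |Y_n|\le K_0w\quad\text{on inner labels}.\tag{4}$$

Assume (4) at all earlier steps. The estimates below then hold up to the current step, and Step 5 recovers (4) there.

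Positive definiteness gives $|k|\le1$ and $|\nabla_yk|\le1/\ell$, so $\sup|h_n|\le K(1+\langle|Y_n|\rangle)$. The labels that are not inner have mass at most $e^{-(\log\ell)^2/K}$. Inductively, $\langle|Y_n|\rangle\le K_0\langle w\rangle+1$, and $|Y_n|\le w+K\ell^4$ on all labels.

Therefore each moment of $Y_n$ is bounded by a constant. The labels that are not inner contribute less than any power of $\epsilon$ to every average below. We write $\tilde O(\epsilon^p)$ for a quantity bounded by $\epsilon^p$ times a fixed power of $\log\ell$, uniformly over steps and inner labels.

*Step 1: expansion.* Drop the index $n$ and set

$$u=\Lambda m-a,\qquad C=\langle YY^\top\rangle,\qquad \tau=\langle|Y|^2Y\rangle,\qquad V=\tfrac12(|Y|^2-\operatorname{tr}C).$$

With $s=\frac12|y-Y|^2$, equation (1) reads

$$h(m+y)=\big\langle\kappa(\epsilon s)(u+\Lambda Y)+\epsilon\kappa'(\epsilon s)(y-Y)\big\rangle.$$

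Taylor's formula gives

$$\begin{aligned}h(m+y)={}&u-\epsilon\Big[\tfrac12(|y|^2+\operatorname{tr}C)u-(\Lambda C-\mathrm{Id})y+\tfrac12\Lambda\tau\Big]\\&+\epsilon^2\kappa''(0)\Big[\tfrac12\langle s^2\rangle u+g(y)\Big]+\tilde O(\epsilon^3),\end{aligned}$$

where $g(y)=\langle\frac12s^2\Lambda Y+s(y-Y)\rangle$. Since $\langle Y\rangle=0$,

$$g(y)=\tfrac12|y|^2(\mathrm{Id}-\Lambda C)y+(\text{terms of degree at most }2\text{ in }y).\tag{5}$$

Separating the mean from the centred part, we get

$$\Delta m=-\gamma u+\gamma\epsilon\big(u\operatorname{tr}C+\tfrac12\Lambda\tau\big)+\tilde O(\epsilon^2),\tag{6}$$

$$\Delta Y=\gamma\epsilon\big[Vu-(\Lambda C-\mathrm{Id})Y\big]+\epsilon^2(Q_0+Q_1u)+\tilde O(\epsilon^3).\tag{7}$$

Here $Q_0=-\gamma\kappa''(0)\big(g(Y)-\langle g(Y)\rangle\big)$, and $Q_1$ is a polynomial in $Y$ and its moments. Since $\|\mathrm{Id}-\gamma\Lambda\|<1$, equation (6) gives

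$$m_n=\xi_n+\tilde O(\epsilon),\qquad \gamma u_n=-\Delta\xi_n+\tilde O(\epsilon).\tag{8}$$

*Step 2: the covariance.* Let $Z=Y+\epsilon Vm$. In the identity

$$\Delta Z=\Delta Y+\epsilon V\Delta m+\epsilon(\Delta V)m_{n+1},\tag{9}$$

the terms $\pm\gamma\epsilon Vu$ cancel. So $\Delta Z=-\gamma\epsilon(\Lambda C-\mathrm{Id})Y+\tilde O(\epsilon^2)$.

Put $D=\langle ZZ^\top\rangle-\Lambda^{-1}$, so that $C=\Lambda^{-1}+D+\tilde O(\epsilon)$. Then

$$\Delta D=-\gamma\epsilon\,\mathcal LD+O(\epsilon|D|^2)+\tilde O(\epsilon^2),\qquad \mathcal LD:=\Lambda D\Lambda^{-1}+\Lambda^{-1}D\Lambda.$$

The map $\mathcal L$ multiplies entry $(i,j)$ by $\lambda_i/\lambda_j+\lambda_j/\lambda_i\ge2$. In the largest-entry norm,

$$|D_{n+1}|\le(1-2\gamma\epsilon)|D_n|+K\epsilon|D_n|^2+\tilde O(\epsilon^2).$$

Since $D_0=0$, induction gives

$$D=\tilde O(\epsilon),\qquad C=\Lambda^{-1}+\tilde O(\epsilon).\tag{10}$$

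*Step 3: a slow variable.* By (7) and (10),

$$\Delta V=\gamma\epsilon\,u\cdot(VY-\langle VY\rangle)+\tilde O(\epsilon^2).$$

Insert this into (9) and use (6)–(8):

$$\Delta Z=-\gamma\epsilon\Lambda(C-\Lambda^{-1})Y+\epsilon^2B_n+\tilde O(\epsilon^3),\tag{11}$$

$$B_n=Q_0+\tfrac\gamma2V\Lambda\tau-\big(\gamma^{-1}Q_1+V\operatorname{tr}C\big)\Delta\xi_n-\xi_{n+1}(\Delta\xi_n)^\top\big(VY-\langle VY\rangle\big).$$

In particular, $\Delta Z=\tilde O(\epsilon^2)$.

To remove the first term of (11), define, for a vector-valued function $v$ of the label,

$$\Pi v=v-\Lambda\,\mathcal L^{-1}\big(\langle vY^\top+Yv^\top\rangle\big)Y.$$

If $C=\Lambda^{-1}$, then $\Pi(\Lambda SY)=0$ for every symmetric matrix $S$. By (10), $\Pi$ therefore maps the first term of (11) to $\tilde O(\epsilon^3)$.

Set $U=Z-\Lambda\mathcal L^{-1}(D)Z$. Since $\Delta D=\langle\Delta Z\,Y^\top+Y\Delta Z^\top\rangle+\tilde O(\epsilon^3)$, we obtain

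$$U=Y+\tilde O(\epsilon),\qquad \Delta U=\Pi\Delta Z+\tilde O(\epsilon^3)=\epsilon^2\,\Pi B_n+\tilde O(\epsilon^3).\tag{12}$$

*Step 4: averaging.* The expression $\Pi B_n$ is affine in the pair $\big(\Delta\xi_n,\ \xi_{n+1}(\Delta\xi_n)^\top\big)$. Its coefficients are polynomials in $Y$ and its moments. Replace $Y$ by $U$ in them, at a cost of $\tilde O(\epsilon)$. By (12), the new coefficients have size and total variation $\tilde O(1)$ over $T\epsilon^{-2}$ steps.

By Lemma 1, the partial sums of the pair minus $(0,M)$ are $\tilde O(\epsilon^{-1})$. Summation by parts therefore lets us replace the pair by $(0,M)$ in the sum of (12), with total error $\tilde O(\epsilon)$. Now replace $U$ by $Y$ again, and replace $C$ by $\Lambda^{-1}$ in $V$ and in the cubic term of (5). The result is

$$Y_n=\hat Y_n+\tilde O(\epsilon),\qquad \hat Y_n:=Y_0+\epsilon^2\sum_{i<n}\Psi(Y_i;\vartheta_i).\tag{13}$$

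Here $\vartheta_i$ is a finite list of moments of $Y_i$, and

$$\Psi=\Pi\Big[Q_0+\tfrac\gamma2V\Lambda\tau-M(VY-\langle VY\rangle)\Big].$$

By (5), $\Psi(y;\vartheta)=-\frac12|y|^2My+p(y;\vartheta)$, where $p$ is a polynomial of degree at most $2$ in $y$.

Evaluate $\Psi$ at the moments of $\nu_t$. Sign symmetry gives $\tau=\langle VY\rangle=0$. The field $Q_0$ has degree at most $2$ and commutes with all sign changes, so it is linear and diagonal. Hence $\Pi Q_0=0$. What remains is

$$\big(\Pi(-VMY)\big)_j=-M_j\big(V-\lambda_j\langle VY_j^2\rangle\big)Y_j,$$

which is the right side of (2).

*Step 5: stability.* Write $\bar Y_n=\bar Y(n\epsilon^2)$, with moments $\bar\vartheta_n$. By (13) and (2),

$$\Delta\hat Y_n=\epsilon^2\Psi(\hat Y_n;\vartheta_n)+\tilde O(\epsilon^3),\qquad \Delta\bar Y_n=\epsilon^2\Psi(\bar Y_n;\bar\vartheta_n)+\tilde O(\epsilon^4).$$

The moments are bounded, so

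$$|p(y;\vartheta_n)-p(y';\vartheta_n)|\le K(1+|y|+|y'|)\,|y-y'|.$$

Inequality (3) absorbs the growing factor. Thus $y\mapsto y+\epsilon^2\Psi(y;\vartheta_n)$ is $(1+K\epsilon^2)$-Lipschitz for $|\cdot|_M$ on the ball $|y|\le2K_0\log\ell$, with no logarithm in $K$.

Let $e_n$ be the supremum of $|\hat Y_n-\bar Y_n|_M/w^2$ over inner labels. All moments of $w$ are finite, so

$$|\vartheta_n-\bar\vartheta_n|\le Ke_n+\tilde O(\epsilon),\qquad |\Psi(\bar Y_n;\vartheta_n)-\Psi(\bar Y_n;\bar\vartheta_n)|\le Kw^2|\vartheta_n-\bar\vartheta_n|.$$

Hence $e_{n+1}\le(1+K\epsilon^2)e_n+\tilde O(\epsilon^3)$. Since $e_0=0$, we get $e_n=\tilde O(\epsilon)$.

So $Y_n=\bar Y_n+\tilde O(\epsilon)$ on inner labels. Together with (8), this gives (4) for large $\ell$ and closes the induction. Coupling particles with equal labels gives the bound on $W_2$. ∎

## 4 Key Inequality

The limit of (2) solves a scaling problem of Sinkhorn's type. When the $M_j$ are equal, it is the radial normalization familiar from Tyler (Ann. Statist., 1987) and Forster (JCSS, 2002). Bodmann and Casazza (J. Funct. Anal., 2010) used a related flow to equalize the norms of a finite frame. Proof 5 adapts the usual relative entropy argument for mirror flows.

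**Lemma 3** *There are $\beta^*\in\mathbb R^d$ and $\varphi^*\in L^2(\mu_0)$ such that*

$$Y_j^*=Y_{0,j}\,e^{M_j(\beta_j^*-\varphi^*)}$$

*satisfies $|Y^*|=R$ almost everywhere and $\langle(Y^*_j)^2\rangle=1/\lambda_j$ for every $j$.*

**Proof 4** Given $\beta$, let $\varphi_\beta$ be the unique function of the label for which the numbers $r_j=Y_{0,j}^2e^{2M_j(\beta_j-\varphi_\beta)}$ sum to $R^2$. Every $r_j$ is at most $R^2$, and one of them is at least $R^2/d$. Hence

$$\big|\varphi_\beta-\max_j\beta_j\big|\le K\Big(1+\sum_j\big|\log|Y_{0,j}|\big|\Big).$$

The right side is in $L^2(\mu_0)$ by (A3). Define

$$G(\beta)=\Big\langle\sum_j\frac{r_j}{2M_j}+R^2\varphi_\beta\Big\rangle-\sum_j\frac{\beta_j}{\lambda_j}.$$

Adding a common constant to the $\beta_j$ does not change $G$. Also $G(\beta)\ge\sum_j(\max_i\beta_i-\beta_j)/\lambda_j-K$. So $G$ has a minimizer $\beta^*$.

In $\partial_jG$, the terms containing $\partial_j\varphi_\beta$ cancel, which leaves $\partial_jG=\langle r_j\rangle-1/\lambda_j$. Take $\varphi^*=\varphi_{\beta^*}$. ∎

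**Lemma 4** *For all $t>0$,*

$$\big\langle|\bar Y(t)-Y^*|^2\big\rangle\le\frac{2\max_jM_j\,\langle(\varphi^*)^2\rangle}{t},\qquad \big|KL(\nu_t|\pi)-t\operatorname{tr}(M\Lambda^{-1})\big|\le K.$$

**Proof 5** Put $r_j=\bar Y_j^2$, $r_j^*=(Y_j^*)^2$, $\varphi_t=\int_0^t\bar V$ and $\beta_j(t)=\int_0^tc_j$. Integrating (2) gives

$$\frac1{2M_j}\log\frac{r_j}{r_j^*}=\beta_j(t)-\beta_j^*-(\varphi_t-\varphi^*).\tag{14}$$

Define

$$\mathcal D(t)=\sum_j\frac1{M_j}\Big\langle r_j^*\log\frac{r_j^*}{r_j}\Big\rangle.$$

Using $\sum_jr_j^*=R^2$ and $\langle\bar V\rangle=0$, we find

$$\mathcal D'(t)=2\sum_j\langle r_j^*(\bar V-c_j)\rangle=-2\langle\bar V|\bar Y|^2\rangle=-4\langle\bar V^2\rangle\le0.$$

Next, $2\bar V=\sum_j(r_j-r_j^*)$ and $\langle r_j\rangle=\langle r_j^*\rangle$. So (14) gives

$$\frac d{dt}\big\langle(\varphi_t-\varphi^*)^2\big\rangle=-\sum_j\frac1{2M_j}\Big\langle(r_j-r_j^*)\log\frac{r_j}{r_j^*}\Big\rangle\le-\frac12\mathcal D(t).\tag{15}$$

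The last step uses $\langle r_j\log(r_j/r_j^*)\rangle\ge0$. Since $\mathcal D$ is nonincreasing, integration yields $t\mathcal D(t)\le2\langle(\varphi^*)^2\rangle$.

The coordinates $\bar Y_j$ and $Y_j^*$ have the same sign. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ now gives the first claim.

For the second claim, note that $Y_0\mapsto\bar Y(t)$ is a diffeomorphism onto its image and that $\int F\,d\nu_t=d/2$ for all $t$. The vector field in (2) has divergence $-\sum_jM_j(\bar V-c_j+\bar Y_j^2)$. By Liouville's formula,

$$KL(\nu_t|\pi)=KL(\mu_0|\pi)+t\operatorname{tr}(M\Lambda^{-1})-\sum_jM_j\beta_j(t).$$

By the first claim, the left side of (14) tends to $0$ in $\mu_0$-probability. By (15), $\varphi_t-\varphi^*$ is bounded in $L^2(\mu_0)$. Since $\beta_j(t)$ does not depend on the label, it must be bounded. ∎

**Theorem 2** *Assume (A1)–(A4). Let $\nu_\infty$ be the law of $Y^*$. It has mean $0$ and covariance $\Lambda^{-1}$, and it is supported on the sphere $|x|=R$. There is a deterministic $K$ such that almost surely, for every $t>0$ and with $n=\lfloor t\ell^4\rfloor$,*

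$$\limsup_{\ell\to\infty}W_2^2\big(\mu_n,\ \delta_{\xi_n}*\nu_\infty\big)\le\frac Kt,\qquad \liminf_{\ell\to\infty}KL(\mu_n|\pi)\ge t\operatorname{tr}(M\Lambda^{-1})-K.$$

**Proof 6** The description of $\nu_\infty$ follows from Lemma 3 and sign symmetry. The first bound combines Theorem 1 with Lemma 4.

Centring $\mu_n$ lowers its KL divergence by $\frac12m_n^\top\Lambda m_n\ge0$, and the centred laws converge weakly to $\nu_t$. Lower semicontinuity of KL and Lemma 4 give the second bound. ∎

Multiplying $M$ by a constant only rescales time in (2). So the overall noise level sets the speed of the collapse and has no effect on $\nu_\infty$. Every translate of $\nu_\infty$ has squared $W_2$ distance at least $\int(|x|-R)^2d\pi$ from $\pi$, and this number depends on neither $\gamma$ nor $n_0$.

If the $M_j$ are equal, then $Y^*=R\,PY_0/|PY_0|$ for a diagonal matrix $P$. For $\mu_0=\pi$ this is an angular Gaussian law. It is uniform when $\Lambda$ and $\Sigma$ are multiples of the identity.

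## 5 Fixed Bandwidth

In the isotropic case the sphere can be analysed exactly, with bounds uniform in $d$ and $\ell$.

**Theorem 3** *Let $\kappa(s)=e^{-s}$ and $\Lambda=\mathrm{Id}$. Let the batches be independent and uniform, with $\Sigma=\varsigma^2\mathrm{Id}$ and $|a_n|\le A$. Suppose that $\ell\ge1$ and $0<\gamma\le\min\{1/2,\ \ell^2/(8A\sqrt d)\}$.*

*There is a unique $r>0$ such that, when $\mu_0$ is uniform on $\{|x|=r\}$, every step of (1) translates the sphere rigidly. The function $\int k(\cdot,y)\,d\mu_0(y)$ has a constant value $\rho\in[e^{-d/\ell^2},1]$ on this sphere.*

*Fix a point of the sphere, and let $J_n$ be the Jacobian determinant there of the composition of the first $n$ steps. Almost surely, $n^{-1}\log J_n$ converges to a constant $\chi$. With $\Gamma=\gamma\rho\varsigma^2d\ell^2$,*

$$\chi<0\quad\text{if }\Gamma>12,\qquad\qquad \chi>0\quad\text{if }\Gamma<\tfrac14.$$

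The tangential derivative of each step is the identity, so $\chi$ is the normal Lyapunov exponent. For $\ell^2\asymp d$, the scale of the median heuristic, the sphere is normally attracting once $\gamma\varsigma^2$ exceeds a constant times $d^{-2}$. This concerns test particles of zero mass, and does not assert stability under perturbations of $\mu_0$.

**Proof 7** Suppose $\mu_n$ is uniform on a sphere with centre $m$ and radius $r$. Put $u=m-a_n$, $q=1/(1+\ell^2)$ and $\varrho(y)=\int k(m+y,x)\,d\mu_n(x)$. For the Gaussian kernel,

$$h_n(m+y)=\varrho(y)\big[u+y+q^{-1}\nabla\log\varrho(y)\big].$$

For $\omega$ uniform on the unit sphere, let $\mathcal B(z)$ be the logarithmic derivative of the mean of $e^{z\omega_1}$. It is the ratio of the modified Bessel functions of orders $d/2$ and $d/2-1$. It increases from $0$ to $1$ and satisfies $\mathcal B'=1-\mathcal B^2-(d-1)\mathcal B/z$. For a unit vector $\omega$ and $s>0$,

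$$h_n(m+s\omega)=\varrho(s\omega)\Big[u+\frac1{\ell^2}\Big(\frac rq\,\mathcal B\big(sr/\ell^2\big)-s\Big)\omega\Big].\tag{16}$$

At $s=r$ this is independent of $\omega$ exactly when $\mathcal B(z)=q$, where $z=r^2/\ell^2$. That determines $r$. With $\eta=\gamma\rho$, the centre then obeys $m_{n+1}=(1-\eta)m_n+\eta a_n$.

Set $x=z/q$ and $\delta=d-x(1-q^2)$. On the sphere, $\nabla\log\varrho=-qr\omega$. Differentiating (16) shows that one step has Jacobian determinant $1+\zeta_n$, where

$$\zeta_n=\eta\big(\delta/\ell^2+qr\,u_n\cdot\omega\big).$$

We use two bounds of Amos (Math. Comp. 28, 1974). For $d\ge2$ and $z>0$,

$$\frac{d-2}2+\sqrt{z^2+\frac{(d+2)^2}4}\ \le\ \frac z{\mathcal B(z)}\ \le\ \frac{d-1}2+\sqrt{z^2+\frac{(d+1)^2}4}.$$

Isolating the roots and squaring gives $x(2-\delta)\ge2d$ and $x(1-\delta)\le d$. Substitute $x=(d-\delta)/(1-q^2)$. The second inequality gives $\delta\ge dq^2/(d+1)$, and the first then gives $\delta\le2q^2$. Since $q\le1/2$,

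$$\tfrac23q^2\le\delta\le2q^2,\qquad r^2=\frac{d-\delta}{1+q}\in[d/2,\ d].$$

Jensen's inequality gives $\rho\ge e^{-z}\ge e^{-d/\ell^2}$.

We have $|u_n|\le2A$, so each of the two terms of $\zeta_n$ is at most $1/4$ in absolute value. The centre forgets its initial value geometrically. By the ergodic theorem, $n^{-1}\log J_n\to\chi=\mathbf E\log(1+\zeta)$, where $\zeta$ has the stationary law.

Under that law, $u\cdot\omega$ has mean $0$ and variance $2\varsigma^2/(2-\eta)$. With $\alpha=\eta q^2/\ell^2$, it follows that

$$\tfrac23\alpha\le\mathbf E\zeta\le\min\{2\alpha,\tfrac14\},\qquad \tfrac12\alpha\Gamma\le\operatorname{Var}\zeta\le2\alpha\Gamma.$$

For $|\zeta|\le1/2$ we have $\zeta-\zeta^2\le\log(1+\zeta)\le\zeta-\zeta^2/3$. Therefore

$$\alpha\big(\tfrac12-2\Gamma\big)\le\chi\le\alpha\big(2-\tfrac16\Gamma\big),$$

which gives both signs. ∎
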